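# The Limits of Optimal Prediction at Zero Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster, Pasteris and Ghosh studied two strategies, `0-Ising` and `longest-path`, which label the vertices of a graph online using its label-consistent minimum cuts. Both are optimal on trees up to a constant factor. We determine the minor-closed classes of simple unweighted graphs on which this remains true, comparing with the best deterministic learner that knows the graph and a bound $K$ on the cutsize. If a class omits some outerplanar graph and some chain of copies of $K_{2,s}$, both strategies are optimal on its connected members, up to a factor depending only on the class. Every other minor-closed class contains, for each $K$, a graph on which they can be forced to make $K(K-1)/4$ mistakes although $9K$ suffice. The worst ratio for `0-Ising` on a minor-closed class is either bounded or $\Theta(K)$. The positive result also covers graphs whose degree and treewidth are both bounded.

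## 1 Introduction

A standard way to complete a partial labeling of a graph is to cut as few edges as possible [2]. The minimizer is seldom unique. Herbster, Pasteris and Ghosh [1] turned the whole family of minimizers into two online predictors. The strategy `0-Ising` takes a majority vote over the family, which is the zero-temperature limit of the Ising model. The strategy `longest-path` is an efficient substitute. On every tree, and for every cutsize, both come within a constant factor of the best possible mistake bound.

We ask how far beyond trees this guarantee extends. We show that 1) it fails on outerplanar graphs, 2) it fails on chains of the bipartite graphs $K_{2,s}$, and 3) among minor-closed classes there is no other obstruction.

The rest of this section states the main theorem and reviews earlier work. Section 2 defines the strategies and the graphs we need. Section 3 gives the lower and upper bounds, combines them, and compares the result with known bounds. The longer proofs are in the appendices.

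**Optimality in the mistake bound model.** The learner knows a connected graph $\mathcal G$. On each trial it receives a vertex, predicts a label in $\{0,1\}$, and is told the true label [4]. The *cutsize* of a labeling is the number of edges whose ends disagree. For an integer $K\ge1$, let $M_{\mathcal A}(\mathcal G,K)$ be the largest number of mistakes of strategy $\mathcal A$ on a sequence consistent with a labeling of cutsize at most $K$. Let $\mathrm{Opt}(\mathcal G,K)\ge1$ be the minimum of this quantity over all deterministic strategies. For a class $\mathscr C$ of graphs, set
$$\rho_{\mathcal A}(\mathscr C,K):=\sup_{\text{connected }\mathcal G\in\mathscr C}\frac{M_{\mathcal A}(\mathcal G,K)}{\mathrm{Opt}(\mathcal G,K)}.$$
The *theta chain* $\Theta_s$ has vertices $h_0,\dots,h_s$, with each consecutive pair joined by $s$ new paths of length two.

**Theorem 1.** *Let $\mathscr C$ be a minor-closed class of finite simple graphs, and let $\mathcal A$ be `0-Ising` or `longest-path`.*

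1. *If $\mathscr C$ omits at least one outerplanar graph and at least one theta chain, then $\sup_K\rho_{\mathcal A}(\mathscr C,K)<\infty$.*
2. *Otherwise $\rho_{\mathcal A}(\mathscr C,K)\ge(K-1)/36$ for every $K$.*

*For `0-Ising`, $\rho_{\mathcal A}(\mathscr C,K)\le5K$ in either case.*

**Earlier work.** Cesa-Bianchi, Gentile and Vitale [3] determined $\mathrm{Opt}$ on trees up to a constant factor and proved that the majority vote over minimum cuts attains it. The same guarantee for `longest-path` is in [1, Appendix F]. On general $n$-vertex graphs, $O(K\log n)$ mistakes can be achieved efficiently [5, 6]. Other bounds exploit connectivity and diameter [7] or random spanning trees [8]. To our knowledge, neither zero-temperature strategy was known to be optimal beyond trees.

Our outerplanar obstruction is a finite part of the Farey graph. Kurkofka [9] showed that every infinitely edge-connected graph has as a minor either the Farey graph or an infinitely branching tree with an apex. Lemma 9 below is a finite, rooted statement in the same spirit, which we prove directly.

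## 2 Preliminaries

Graphs are finite, simple and unweighted, and $\mathcal G=(V,E)$ is connected. Logarithms have base 2. For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$. A vertex set is *connected* if it induces a connected subgraph. In an ordered set, ${\downarrow}X$ and ${\uparrow}X$ are the down-set and up-set generated by $X$.

### 2.1 The two strategies

Let $\mathcal S$ be an example sequence containing both labels, and let $\mathcal U^*(\mathcal S)$ be the set of consistent labelings of least cutsize. Vertices that agree in every member of $\mathcal U^*(\mathcal S)$ form a *super-vertex*. One super-vertex, $\bot$, always has label 0, and another, $\top$, always has label 1. We call the others *free*.

Order the free super-vertices by $I\le J$ if label 1 on $I$ forces label 1 on $J$. Picard and Queyranne [10] showed that the members of $\mathcal U^*(\mathcal S)$ correspond exactly to the up-sets of this *free poset*. We say that label 1 at $I$ *settles* ${\uparrow}I$ and that label 0 settles ${\downarrow}I$.

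Both strategies predict 0 on $\bot$ and 1 on $\top$. At a free super-vertex:

- `0-Ising` predicts the majority label over $\mathcal U^*(\mathcal S)$;
- `longest-path` predicts the label whose settled set has the shorter longest chain.

The second rule restates [1, Figure 3]. Ties go to 0. Until both labels have appeared, the strategies repeat the label seen so far, and they predict 0 on the first trial.

We use the following result. It is compatible with our tie rule for `0-Ising`, since the Ising marginals are themselves monotone in the examples.

**Theorem 2** ([1, Theorem 9]). *For both strategies, a prediction does not depend on the order of the past examples. Adding a past example with label $y$ either leaves the prediction unchanged or changes it to $y$.*

A deterministic strategy is *order-based* if its prediction in a free super-vertex $I$ depends only on the isomorphism type of the free poset with $I$ marked. Both strategies are order-based.

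### 2.2 Farey graphs and ropes

The *Farey graph* $\mathcal F_d$ has vertices $0,\dots,2^d$ and edges $\{i2^j,(i+1)2^j\}$ for $0\le j\le d$ and $0\le i<2^{d-j}$. Its *poles* are $0$ and $2^d$. Thus $\mathcal F_0$ is an edge, and $\mathcal F_d$ consists of two copies of $\mathcal F_{d-1}$ in series and an edge between the poles. The edges of each length $2^j$ form a path, so $d+1$ edge-disjoint paths join the poles.

The graph $\mathcal F_d$ is outerplanar because dyadic intervals do not cross. Conversely, every outerplanar graph is a subgraph of some $\mathcal F_d$. To see this, extend it to a triangulated polygon, map an outer edge to the poles, and recursively map the third vertex of each triangle to a midpoint.

The *poles* of $K_{2,s}$ are the two vertices on its first side.

**Definition 3.** *A $t$-rope consists of distinct vertices $x_0,\dots,x_t$ and subgraphs $\mathcal H_1,\dots,\mathcal H_t$, where $\mathcal H_i$ is a union of $t$ edge-disjoint paths from $x_{i-1}$ to $x_i$. The subgraphs are vertex-disjoint, except that $\mathcal H_i$ and $\mathcal H_{i+1}$ share $x_i$. A graph is $t$-slender if it has treewidth less than $t$ and contains no $t$-rope.*

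Trees are 2-slender and cacti are 3-slender. A graph whose maximum degree and treewidth are both less than $t$ is $t$-slender.

## 3 Mistake Bounds Analysis

Section 3.1 constructs graphs on which each increase of the minimum cut opens a fresh search problem. Section 3.2 shows that on a slender graph an adversary could pose a constant fraction of all these search problems at once, within the same cutsize. Section 3.3 relates slenderness to excluded minors.

### 3.1 Lower bounds on staircases

Take vertices $h_0,\dots,h_K$ and join $h_{k-1}$ to $h_k$ by a new *link* $\mathcal J_k$ having these two vertices as its poles. The *Farey staircase* has $\mathcal J_k=\mathcal F_{k-1}$ and is outerplanar. The *theta staircase* has $\mathcal J_k=K_{2,k}$ and is a subgraph of $\Theta_K$.

**Theorem 4** (Proof in Appendix A). *On either staircase $\mathcal G$, every order-based strategy $\mathcal A$ has $M_{\mathcal A}(\mathcal G,K)\ge K(K-1)/4$, whereas $\mathrm{Opt}(\mathcal G,K)\le9K$. For $K\ge2$ there is also a connected planar graph of maximum degree at most four on which these quantities are $\Omega(K^2\log K)$ and $O(K\log K)$ respectively.*

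The two staircases have treewidth at most two, and the third graph has no 5-rope. So neither half of slenderness is enough by itself for the next theorem.

### 3.2 Upper bounds from layered flows

**Theorem 5.** *There is an absolute constant $c$ such that, for every connected $t$-slender graph $\mathcal G$ and every $K\ge1$, both strategies satisfy*
$$M_{\mathcal A}(\mathcal G,K)\le c\,t^{12}\,\mathrm{Opt}(\mathcal G,K).$$

The per-cluster analysis in [1] bounds each value of the minimum cut separately. We instead describe all of them by one flow.

**Definition 6.** *A layered flow of value $k$ consists of:*

1. *$k$ edge-disjoint directed paths in $\mathcal G$, each of positive length, whose union is acyclic;*
2. *an ordered partition of $V$ into connected sets, called cells, such that every edge between two cells lies on one of the paths and points to the later cell;*
3. *disjoint connected sets, called layers, each of which is a union of consecutive cells and contains the first vertex of a path.*

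*A dissection $\mathcal W$ partitions every layer into pieces that are unions of cells. Writing $n(W)$ for the number of cells in a piece $W$, define*
$$\mathrm{cost}(\mathcal W):=\sum_{W\in\mathcal W}|\delta(W)|\log(1+n(W)).$$

The first of the following propositions holds on every connected graph.

**Proposition 7** (Proof in Appendix B). *Run either strategy on a sequence that contains both labels and is consistent with a labeling of cutsize at most $K$. For each label $y$ there is a layered flow of value $1\le k\le K$ such that, for every dissection $\mathcal W$, at most $k+\mathrm{cost}(\mathcal W)$ mistakes have true label $y$.*

**Proposition 8** (Proof in Appendix C). *In a connected $t$-slender graph, every layered flow of value $1\le k\le K$ has a dissection with $k+\mathrm{cost}(\mathcal W)=O(t^{12})\,\mathrm{Opt}(\mathcal G,K)$.*

Summing over the two labels proves Theorem 5, since a sequence with only one label causes at most one mistake.

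### 3.3 Global analysis of minor-closed classes

A minor with two poles is *rooted at $(a,b)$* if the branch sets of its poles contain $a$ and $b$ respectively.

**Lemma 9** (Proof in Appendix D). *For all $d\ge0$ and $s\ge1$ there is an integer $m(d,s)$ with the following property. A simple graph with $m(d,s)$ edge-disjoint paths between distinct vertices $a,b$ has $\mathcal F_d$ or $K_{2,s}$ as a minor rooted at $(a,b)$.*

*Proof of Theorem 1.* In case 1 the class omits some $\mathcal F_d$ and some $\Theta_s$. Graphs that exclude a fixed planar minor have bounded treewidth [11]. Choose $t$ larger than this bound, than $s$, and than $m(d,s)$. If a member of the class contained a $t$-rope, Lemma 9 would give a $K_{2,s}$ minor rooted at $(x_{i-1},x_i)$ in each $\mathcal H_i$. Merging the branch sets at each $x_i$ would give a $\Theta_s$ minor. Hence every member is $t$-slender, and Theorem 5 applies.

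In case 2 the class contains all Farey staircases or all theta staircases, and Theorem 4 applies.

For the last claim we use a theorem of Linial and Saks [12]: every nonempty finite poset has an element that lies in a fraction between $\gamma$ and $1-\gamma$ of its down-sets, where $\gamma=(3-\log5)/4>1/8$. An adversary can repeatedly query such an element of the free poset and contradict the prediction. Thus $\log|\mathcal U^*(\mathcal S)|\le3\,\mathrm{Opt}(\mathcal G,K)$ whenever the minimum cut of $\mathcal S$ is at most $K$.

While the minimum cut is unchanged, each mistake of `0-Ising` at least halves $\mathcal U^*$. There are at most $K$ such periods and at most $K-1$ trials between them. At most two mistakes precede the first period. The total is at most $3K\,\mathrm{Opt}+K+1\le5K\,\mathrm{Opt}$. ∎

**Discussion.** We compare with three earlier results: (I) optimality on trees [3, 1], (II) the per-cluster bound of [1, Theorem 10], and (III) the general bounds of [5, 6, 8].

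The case $t=2$ of Theorem 5 recovers (I), apart from the constant. Theorems 1 and 5 extend it to cacti, to grids of bounded height, to graphs of bounded treedepth, and to graphs that become forests after a bounded number of vertices is deleted. By the running time bound in [1], `longest-path` attains this guarantee in quadratic total time on each of these classes.

Bound (II) is quadratic in the boundary of a poorly connected cluster that is not a tree. On slender graphs, Theorem 5 replaces it by the optimal total. Theorem 4 shows that quadratic growth does occur at treewidth two. No change of prediction rule that reads only the free poset can prevent it.

The bounds (III) hold on all graphs. They are either of the form $O(K\log n)$ or, for a resistance-weighted cutsize, tight up to logarithmic factors. Our upper bound applies to fewer graphs and loses only a constant factor on each.

We have not optimized the exponent 12, and the value of $t$ obtained from the excluded minors is very large. The Farey staircase has $2^K$ vertices, so in terms of the number $n$ of vertices its ratio is $\Omega(\log n)$. The theta staircase gives $\Omega(\sqrt n)$. In case 2 of Theorem 1 we determine the exact order of the ratio only for `0-Ising`.

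# Technical Appendices

## A Staircases (proof of Theorem 4)

### A.1 The stages

For each graph we give sets $X_1\subseteq\dots\subseteq X_K$ and a set $Z$ disjoint from them. They have the following property. When $X_k$ is labeled $y$ and $Z$ is labeled $1-y$, the minimum cut is $k$, and the free poset is a disjoint union of chains whose sizes have the form $2^j-1$. For $k<K$, all free vertices lie in $X_{k+1}$.

In the two staircases let $Z=\{h_K\}$, and let $X_k$ consist of $h_0$ and the links before $\mathcal J_k$. Any consistent labeling separates the poles of some $\mathcal J_j$ with $j\ge k$, and so cuts at least $j$ edges. The minimum cut is therefore $k$, and every minimum cut lies inside $\mathcal J_k$.

In $\mathcal F_{k-1}$, a minimum cut crosses each of the $k$ pole-to-pole paths once. The minimum cuts are thus exactly the thresholds on $0,\dots,2^{k-1}$, and the free poset is one chain of size $2^{k-1}-1$. In $K_{2,k}$ the free poset consists of $k$ chains of size one.

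For the third graph put $a=\lceil\log K\rceil$. For $k\le K$, column $k$ is a path $c_{k,1},\dots,c_{k,k}$. Add the vertices $Z=\{c_{K+1,i}:1\le i\le K\}$. For $i\le k\le K$, join $c_{k,i}$ to $c_{k+1,i}$ by a new *segment*, a path with $2^a$ edges. The segments with a given $i$ form row $i$. This graph is a subgraph of a subdivided grid, so it is planar and has maximum degree at most four.

Let $X_k$ consist of the first $k$ columns and the segments between them. Rows $1,\dots,k$ join $X_k$ to $Z$. A consistent labeling thus has cutsize at least $k$, with equality only if it cuts each of these rows once and cuts nothing else. In that case, if $k<K$, row $k+1$ and column $k+1$ are uncut and carry the label of $Z$. So the minimum cuts choose one edge from each segment between $c_{k,i}$ and $c_{k+1,i}$. The free poset consists of $k$ chains of size $2^a-1$.

### A.2 The adversary

Fix $y$ and reveal $Z$ with label $1-y$. In stage $k=1,\dots,K$, first reveal the remaining vertices of $X_k$ with label $y$. Then, while a free chain remains, query its midpoint and answer $y$. A chain of size $2^j-1$ yields $j$ midpoint queries, and none of them raises the minimum cut. The whole sequence is therefore consistent with a labeling of cutsize $K$.

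Use the same sequence of vertices for $y=0$ and $y=1$. Exchanging the labels reverses the free poset. A disjoint union of chains with a marked midpoint is isomorphic to its reverse. An order-based strategy therefore makes the same prediction at each midpoint query in both runs, and is wrong in exactly one of them.

So in one run it errs on at least half of the midpoint queries. On the three graphs, these queries number $K(K-1)/2$, $K(K+1)/2$ and $aK(K+1)/2$ respectively.

### A.3 Better learners

**Lemma 10.** *For every $d$ there is a deterministic learner on $\mathcal F_d$ that makes at most $4+5\phi$ mistakes on any labeling $u$ of cutsize $\phi$.*

*Proof.* A non-pole vertex $x$ has *level* $j$ if it is an odd multiple of $2^j$. Its *parents* are $x\pm2^j$. They are adjacent, and each is a pole or has a higher level. Call $x$ a *birth* if its parents agree under $u$ and $x$ disagrees with them.

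Let $\beta_j$ count the births of level $j$, and let $\phi_j$ count the cut edges of length $2^j$. Then $\phi_j=\phi_{j+1}+2\beta_j$ for $j<d$, so
$$\sum_j(j+1)\beta_j\le\phi/2.\tag{1}$$

Define a distribution $\mu$ on labelings. The poles are independent and uniform, and the other vertices are drawn in decreasing order of level. A vertex whose parents disagree is uniform. A vertex of level $j$ whose parents agree differs from them with probability $2^{-(j+3)}$.

The learner predicts the more probable label under $\mu$, conditioned on the examples on which it has erred. If it errs on a set $T$ of $M$ vertices, then $\mu(u|_T)\le2^{-M}$.

Let $T'$ contain the poles and, for each $j$, every vertex $x$ of level $j$ with $|x-v|<2^j$ for some $v\in T$. This set contains $T$, is closed under taking parents, and has at most $M$ vertices of each level. Hence $\mu(u|_{T'})$ is $1/4$ times a product of conditional probabilities, one for each non-pole vertex of $T'$.

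- At most $\phi$ vertices have disagreeing parents. They contribute at least $2^{-\phi}$.
- By (1) and $j+3\le3(j+1)$, the births contribute at least $2^{-3\phi/2}$.
- The other vertices contribute at least $\prod_{j\ge0}(1-2^{-(j+3)})^M\ge(3/4)^M$.

Thus $2^{-M}\ge2^{-2-5\phi/2}(3/4)^M$, which gives $M\le4+5\phi$. ∎

On the Farey staircase, run this learner separately on each link, assigning each $h_k$ to one link that contains it. The total is at most $4K+5K$.

On the theta staircase, allow one mistake at each $h_k$. At any other new vertex, predict the label last seen on a non-pole vertex of the same link. A link then causes at most $1+2m$ mistakes, where $m$ is the number of its non-pole vertices that have the less frequent label. Whether or not the poles agree, $m$ is at most the number of cut edges in the link. The total is at most $4K+1$.

The third graph has $O(K^3)$ edges and at most $2(|E|+1)^K$ labelings of cutsize at most $K$. Halving over these labelings [4] makes $O(K\log K)$ mistakes. This proves Theorem 4. ∎

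## B One flow for all trials (proof of Proposition 7)

The argument is symmetric in the labels, so take $y=1$. Fix a consistent labeling of cutsize at most $K$, and let $Z\ne\emptyset$ be its set of zeros.

Let $v_1$ be the first vertex revealed with label 1. Let $v_2,\dots,v_r$ be the later vertices with label 1 on which the strategy errs. These vertices are distinct, and it suffices to bound $r$.

Put $T_i=\{v_1,\dots,v_i\}$, and let $\mathcal S_i$ label $Z$ with 0 and $T_i$ with 1. For $i\ge2$, we obtain $\mathcal S_{i-1}$ from the actual history before $v_i$ by adding examples with label 0 and deleting examples with label 1. By Theorem 2,
$$\text{the strategy predicts 0 at }v_i\text{ given }\mathcal S_{i-1}.\tag{2}$$

### B.1 Constructing the layered flow

**Paths.** We use the greedy construction of flows with several sources [13]. For $T\subseteq V\setminus Z$ let
$$g(T)=\min\{|\delta(X)|:T\subseteq X\subseteq V\setminus Z\}.$$
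This function is nondecreasing, and it is submodular because the cut function is. Put $k_i=g(T_i)$ and $k=k_r$, so that $0=k_0<k_1\le\dots\le k\le K$. Call $v_i$ a *source* if $k_i>k_{i-1}$. There are at most $k$ sources.

For $X\subseteq V\setminus Z$, submodularity gives
$$\sum_{v_i\in X}(k_i-k_{i-1})\le\sum_{v_i\in X}\big(g(X\cap T_i)-g(X\cap T_{i-1})\big)=g(X\cap T_r)\le|\delta(X)|.$$
By the max-flow min-cut theorem, there are $k$ edge-disjoint paths ending in $Z$, of which $k_i-k_{i-1}$ start at $v_i$. Choose them with the fewest edges in total. Their directed union is then acyclic, since a directed cycle could be removed from the flow.

**Cells.** Write $x\preceq x'$ if some walk from $x$ to $x'$ uses path edges only forwards, and other edges in either direction. The cells are the equivalence classes of this preorder. They are connected, and an edge between two cells is a path edge that points upwards. A set $X$ is a down-set exactly when every edge of $\delta(X)$ is a path edge leaving $X$.

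Let $\mathcal U_i$ be the family of sets of ones of the labelings in $\mathcal U^*(\mathcal S_i)$. If $T_i\subseteq X\subseteq V\setminus Z$, then
$$|\delta(X)|\ \ge\ \text{net flow out of }X\ =\sum_{v_j\in X}(k_j-k_{j-1})\ \ge\ k_i.$$
So $X\in\mathcal U_i$ if and only if $X$ is a down-set containing no source $v_j$ with $j>i$. Define
$$A_i={\downarrow}T_i,\qquad B_i=V\setminus{\uparrow}\big(Z\cup\{\text{sources }v_j:j>i\}\big),\qquad D_i=B_i\setminus A_i.$$
For $i\ge1$, the family $\mathcal U_i$ is nonempty and consists of all down-sets between $A_i$ and $B_i$. The free super-vertices of $\mathcal S_i$ are therefore the cells in $D_i$. In the order $\preceq$, label 1 at a free cell settles the free cells below it, and label 0 settles those above it.

The down-set $B_0$ has no outgoing flow, so $\delta(B_0)=\emptyset$. Since $\mathcal G$ is connected, $B_0=\emptyset$. Put $\mathcal U_0=\{\emptyset\}$.

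**Layers.** For each source $v_i$ let $L_i=B_i\setminus B_{i-1}=B_i\cap{\uparrow}v_i$. This set contains $v_i$. It is connected, because a walk witnessing $v_i\preceq x$ for $x\in L_i$ stays inside $L_i$. Order the cells by a linear extension of $\preceq$ in which each of the nested down-sets $B_i$ is an initial segment. With the sets $L_i$ as layers, we have a layered flow.

If $v_i$ is not a source, then $v_i\in B_i=B_{i-1}$. Also $v_i\notin A_{i-1}$ by (2). Hence $v_i\in D_{i-1}$.

### B.2 Counting the mistakes

Contract the cells to obtain an acyclic directed multigraph. No path ends in $B_r$, so each cell in $B_r$ has at least as many outgoing as incoming edges. By connectivity it has at least one outgoing edge.

At each such cell, match the incoming edges injectively to outgoing edges. This partitions the edges with tails in $B_r$ into directed paths, which we call *routes*. Every cell in $B_r$ lies on a route, and every route ends outside $B_r$. Routes belong to the contracted graph and need not lift to edge-disjoint paths of $\mathcal G$.

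Let $\ell(R,X)$ be the number of cells of $X$ on route $R$. We show that, for a suitable choice of matchings, the number of non-sources is at most
$$\sum_{\text{sources }v_i}\ \sum_R\log(1+\ell(R,L_i)).\tag{3}$$

**Strategy `0-Ising`.** Any matchings will do. At a non-source, (2) gives $|\mathcal U_i|\le|\mathcal U_{i-1}|/2$. At a source, a set $X\in\mathcal U_i$ is determined by $X\cap B_{i-1}\in\mathcal U_{i-1}$ and by $X\cap L_i$. On each route, $X$ contains an initial portion of the cells of $L_i$. Hence
$$|\mathcal U_i|\le|\mathcal U_{i-1}|\prod_R(1+\ell(R,L_i)).$$
Since $|\mathcal U_0|=1\le|\mathcal U_r|$, the bound (3) follows.

**Strategy `longest-path`.** We choose the routes in hindsight, as was done for a single value of the cut in [1, Theorem 8]. For a non-source $v_i$, let $C_i$ be a longest chain of cells in $D_{i-1}$ whose top is the cell of $v_i$. Any cell between two cells of $D_{i-1}$ is also in $D_{i-1}$, so $C_i$ is a directed path in the contracted graph. These paths lie in the disjoint sets $A_i\setminus A_{i-1}$. We may therefore choose the matchings so that each $C_i$ lies on one route $R_i$.

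Consider the potential $\Phi_i=\sum_R\log(1+\ell(R,D_i))$. At a source we have $D_i\subseteq D_{i-1}\cup L_i$, so the potential rises by at most $\sum_R\log(1+\ell(R,L_i))$.

At a non-source we have $D_i\subseteq D_{i-1}$. The cells of $D_i$ on $R_i$ all come after the cell of $v_i$, and together with that cell they form a chain that label 0 would have settled. By (2), $1+\ell(R_i,D_i)\le|C_i|$. Consequently
$$1+\ell(R_i,D_{i-1})\ge|C_i|+1+\ell(R_i,D_i)\ge2\big(1+\ell(R_i,D_i)\big),$$
and the potential falls by at least one. Since $\Phi_0=0\le\Phi_r$, the bound (3) follows.

**Passing to a dissection.** For any dissection $\mathcal W$,
$$\log(1+\ell(R,L_i))\le\sum_{W\subseteq L_i,\ R\text{ meets }W}\log(1+n(W)).$$
A route that meets $W$ must leave it, so at most $|\delta(W)|$ routes meet $W$. Thus (3) is at most $\mathrm{cost}(\mathcal W)$, and $r\le k+\mathrm{cost}(\mathcal W)$. ∎

## C Dissecting a slender graph (proof of Proposition 8)

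Fix the layered flow. Let $\mathrm{load}(v)$ be the number of its paths that contain $v$, and let $\mathrm{load}(Y)=\sum_{v\in Y}\mathrm{load}(v)$. Given $Y\subseteq V$, a *hop* is the part of one of the paths between two consecutive visits to $Y$.

### C.1 Bounding the load

**Lemma 11.** *Every $Y_0\subseteq V$ lies in a set $Y$ such that each component of $\mathcal G-Y$ has at most $2t$ neighbours and*
$$\mathrm{load}(Y)\le tk+4t^4|Y_0|.$$

*Proof.* Assume $Y_0\ne\emptyset$, as otherwise $Y=\emptyset$ works. We start with the standard closure under lowest common ancestors; see [14]. Root a tree decomposition whose bags have size at most $t$. For each vertex of $Y_0$, mark a node whose bag contains it, and close the marked set under lowest common ancestors. At most $2|Y_0|$ nodes are marked. Let $Y$ be the union of their bags.

For each marked node, take the union of its bag with the bag of its nearest marked proper ancestor, if there is one. Call these sets *borders*. Each has size at most $2t$.

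A component of the unmarked part of the tree is adjacent to at most one marked node above it and at most one below it. The vertices of $Y$ that appear in its bags therefore lie in one border. The bags meeting a component of $\mathcal G-Y$ form an unmarked subtree, so the neighbours of that component lie in one border. The two ends of any edge inside $Y$ also lie in one border.

It follows that at most $4t^2|Y_0|$ pairs occur as the ends of a hop. By acyclicity, hops with the same ends have the same direction. Call a pair *thick* if it has at least $t$ hops. The other pairs have at most $4t^3|Y_0|$ hops in total.

List the visits of each path to $Y$, and break the lists at the hops of pairs that are not thick. This leaves at most $k+4t^3|Y_0|$ runs, within which consecutive vertices form thick pairs. In a topological order of the flow, every hop stays between its ends. A run with $t+1$ vertices would therefore give a $t$-rope. So every run has at most $t$ vertices, which proves the bound. ∎

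Call a vertex *heavy* if its load exceeds $8t^4$, and let $H$ be the set of heavy vertices. Lemma 11 gives
$$\mathrm{load}(H)\le tk+4t^4|H|\le tk+\tfrac12\mathrm{load}(H),$$
so $\mathrm{load}(H)\le2tk$.

Let $Y_0$ consist of the ends of all paths, the heavy vertices, and the neighbours of heavy vertices along the paths. Then $|Y_0|\le2k+3\,\mathrm{load}(H)\le8tk$. From now on, $Y$ is the set that Lemma 11 gives for this $Y_0$.

The paths are partitioned into at most $33t^5k$ hops. Each hop is a single edge or has its interior in one component $\Gamma$ of $\mathcal G-Y$. In the second case its two ends are neighbours of $\Gamma$, and neither is heavy, by the choice of $Y_0$. Hence at most $2t\cdot8t^4/2=8t^5$ hops pass through any one $\Gamma$.

### C.2 The dissection

Call a cell *anchored* if it meets $Y$. Any other cell lies in one component of $\mathcal G-Y$, because cells are connected. We use two kinds of piece.

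- Each anchored cell that lies in a layer is a piece.
- For each layer $L$ and component $\Gamma$, the cells of $L$ contained in $\Gamma$ form one piece, if there are any. We call these pieces *inner*.

Every edge in the boundary of a piece joins two cells, and so lies on a hop. Such an edge also enters or leaves a layer or an anchored cell.

Consider a hop through $\Gamma$. A connected set that meets both this hop and $Y$ contains a neighbour of $\Gamma$. Every layer meets $Y$, since it contains the first vertex of a path. The hop therefore meets at most $2t$ layers and at most $2t$ anchored cells. Each of these is an interval in the order of the cells, so the hop enters it at most once and leaves it at most once.

Thus every hop, including a single-edge hop, contains at most $8t$ boundary edges of pieces. An edge bounds at most two pieces, and the boundary of an inner piece in $\Gamma$ lies on hops through $\Gamma$. We obtain
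$$\sum_W|\delta(W)|\le528\,t^6k,\qquad|\delta(W)|\le64t^6\quad\text{for every inner }W.\tag{4}$$
An anchored piece has $n(W)=1$, so
$$k+\mathrm{cost}(\mathcal W)\le529\,t^6k+64t^6\sum_{W\text{ inner}}\log(1+n(W)).\tag{5}$$

### C.3 Comparison with the optimal learner

Write $\mathrm{Opt}=\mathrm{Opt}(\mathcal G,K)$. We bound the two terms of (5) in turn.

Since the treewidth is less than $t$, we have $k\le|E|\le t|V|$, and at least half of the vertices have degree at most $4t$. Choose $\lfloor k/(4t)\rfloor$ of these. Every subset of the chosen vertices has cutsize at most $K$, so an adversary can force a mistake on each of them. Together with $\mathrm{Opt}\ge1$, this gives
$$k\le8t\,\mathrm{Opt}.\tag{6}$$

Next let $X$ be the union of an initial segment of the cells. Every edge of $\delta(X)$ lies on a path, and each path crosses $\delta(X)$ at most once. Hence $|\delta(X)|\le K$.

Let $W$ be an inner piece. A path that crosses $\delta(X)$ inside $W$ must later leave $W$, because it ends in $Y$. So at most $|\delta(W)|$ edges of $\delta(X)$ lie inside $W$, and
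$$|\delta(X\cap W)|\le2|\delta(W)|.\tag{7}$$
As $X$ varies, $X\cap W$ runs through $n(W)+1$ nested sets. By binary search among them, querying only vertices of $W$, an adversary can force $\lfloor\log(1+n(W))\rfloor\ge\frac12\log(1+n(W))$ mistakes.

Give each inner piece the weight $2|\delta(W)|$. Call a group of inner pieces *playable* if it has one member or has total weight at most $K$. The adversary can run the binary searches for all pieces of a playable group within cutsize $K$. For a single piece it uses the indicator of $X$. Otherwise it uses the indicator of $\bigcup_W(X_W\cap W)$, with a separate initial segment $X_W$ for each piece, and (7) bounds the cutsize. Hence every playable group satisfies
$$\sum_W\log(1+n(W))\le2\,\mathrm{Opt}.$$

Partition the inner pieces into as few playable groups as possible. Any two groups have combined weight greater than $K$, since otherwise they could be merged. By (4) the total weight is at most $1056\,t^6K$, so there are at most $1+2112\,t^6$ groups. The sum in (5) is therefore $O(t^6)\,\mathrm{Opt}$. With (6), this gives $k+\mathrm{cost}(\mathcal W)=O(t^{12})\,\mathrm{Opt}$. ∎

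## D Minors forced by edge-disjoint paths (proof of Lemma 9)

We use induction on $d$. A single path gives a rooted $\mathcal F_0$, so take $m(0,s)=1$. For $d\ge1$, put $m'=m(d-1,s)$ and $m(d,s)=1+\mathrm R(s,m'+2)$, where $\mathrm R$ is the two-colour Ramsey number.

Choose the paths with the fewest edges in total and direct them from $a$ to $b$. Their union is acyclic, and we fix a topological order $<$ on it. Since the graph is simple, at most one path is the edge $ab$. Discard that path if it exists.

Let $z_i\ne a$ be the last vertex before $b$ on the remaining path $P_i$. These vertices are distinct, because the graph is simple and the paths are edge-disjoint. Number them so that $z_1<z_2<\cdots$. Then $z_j\notin P_i$ whenever $i<j$. Colour a pair $i<j$ red if $z_i\in P_j$, and blue otherwise. Ramsey's theorem gives one of two cases.

**Case 1: a blue clique $I$ of size $s$.** The union of the paths $P_i-\{z_i,b\}$ over $i\in I$ is connected and contains $a$. It avoids $b$ and every $z_i$ with $i\in I$. Each of these $z_i$ is adjacent both to this union and to $b$. This is a $K_{2,s}$ minor rooted at $(a,b)$.

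**Case 2: a red clique of size $m'+2$.** Let $x<y<z$ be the first three of its vertices $z_i$. All three are adjacent to $b$, and the last $m'$ paths of the clique pass through all three. The subpaths of these paths from $x$ to $y$ form a graph $\mathcal H_1$, and their subpaths from $y$ to $z$ form a graph $\mathcal H_2$. These graphs lie in the intervals $[x,y]$ and $[y,z]$ of the order, so they share only $y$ and both avoid $b$.

Apply the induction hypothesis to $\mathcal H_1$ with roots $(x,y)$ and to $\mathcal H_2$ with roots $(y,z)$.

Suppose that one of them has a rooted $K_{2,s}$. Extend the branch set of its first root by a directed path from $a$, which meets that graph only at the root. Add $b$ to the branch set of its second root. The minor is now rooted at $(a,b)$.

Otherwise both have a rooted $\mathcal F_{d-1}$. Merge the two branch sets that contain $y$. Extend the branch set of $x$ by a directed path from $a$, and add $b$ to the branch set of $z$. The edge $xb$ joins these last two branch sets. We have two copies of $\mathcal F_{d-1}$ in series and an edge between the outer poles, which is an $\mathcal F_d$ minor rooted at $(a,b)$. ∎
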